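# Exact online subspace adaptation with a competitive ratio independent of the ambient dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Online adaptive reduced models keep a $p$-dimensional subspace of $\mathbb R^n$ and modify it to reproduce new snapshots. We ask how far this subspace must travel on the Grassmann manifold, compared with the shortest path that reproduces the same snapshots and is chosen in hindsight. For completely observed snapshots, we construct a deterministic online rule whose path is at most $Cp^8$ times as long, where $C$ is an absolute constant. The same bound holds for the sum of the prediction errors, measured as angles. The ratio is independent of $n$ and of the number $T$ of snapshots. No statistical model, excitation condition, or bound on the drift is assumed. Every deterministic rule has ratio at least $p$, and for $p\ge2$ the residual-annihilating GROUSE update has ratio at least $\sqrt T/4$. As an application, we obtain an a priori error bound for an adaptive empirical interpolation scheme that reads few entries per step, provided that entries of recent snapshots can still be evaluated. The rule stores past snapshots and is not proposed as a fast algorithm.

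**Key words.** online adaptive model reduction; Grassmann manifold; subspace tracking; competitive analysis; convex body chasing; Lipschitz selection; discrete empirical interpolation method (DEIM)

**AMS subject classifications.** 65F30; 68W27; 46B20; 37M99

## 1. Introduction

The states of a dynamical system may be far from every fixed low-dimensional subspace and yet lie in a low-dimensional subspace that moves. Online adaptive model reduction exploits this by changing the reduced space during the simulation [17, 18]. The moving subspace is unknown. It is seen through one vector at a time, and consecutive vectors are typically almost parallel.

Zimmermann, Peherstorfer, and Willcox [24] gave a geometric formulation of a single adaptation: find a nearby point of the Grassmann manifold that fits the new data exactly. They solved this problem in closed form along the geodesic used by Grassmannian Rank-One Update Subspace Estimation (GROUSE, [5]). Their interest was in the approximation quality along the whole sequence of adaptations, more than in a limiting subspace.

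This leads to the question studied here. Suppose that some short path of subspaces fits all the snapshots. Can an online method fit them by a path of comparable length? Since the residual of each new snapshot is at most the length of the step that removes it, such a method would also predict well.

**Main contributions.** For complete snapshots, we answer the question affirmatively. Theorem 6 gives a deterministic online rule whose path is at most $Cp^8$ times as long as the best path in hindsight. The rule uses subspaces of the same dimension $p$, has no tuning parameter, and incurs no additive error. The best path may rest, drift, and jump on arbitrarily many scales, and the rule is told nothing about it. Together with the lower bound of Proposition 2, this shows that the optimal deterministic ratio is polynomial in $p$, uniformly in $n$ and in the horizon. We do not determine the exponent.

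Moving to the nearest feasible subspace, as the update of [24] does for complete data, has no bounded ratio when $p\ge2$ (Proposition 1).

The proof separates how to adapt from how fast to forget. We first give an update that is competitive when supplied with a *clock*, that is, with bounds on the step lengths of some feasible path. The main difficulty is to produce a clock online. We obtain it by averaging over scalar problems of dimension at most $p$. Their solutions form a path with values in an $L^1$ space, whereas a path with Euclidean values is needed. Lemma 3 converts one into the other at a loss that depends only on $p$. It holds for arbitrary finite-dimensional normed spaces and may be useful elsewhere.

Finally, we derive error bounds for adaptive DEIM with sparse samples and delayed access to entries. They remain valid when the snapshots are generated by the adaptive model itself.

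**Context and related work.** Convergence results for GROUSE concern random vectors from a fixed subspace [6, 23]. Guarantees for changing subspaces use random coefficients [16], or a drift bound together with persistent excitation [19]. Those works bound the distance to the true subspace, which is impossible without some excitation. Online principal component analysis [22] and nonstationary regression [15] allow arbitrary sequences, but they bound regret in squared loss, not the length of an exactly fitting path.

Our problem is a chasing problem in the sense of Friedman and Linial [13]. Convex sets in $\mathbb R^d$ can be chased with ratio $O(d)$ [3, 20], and convex sets of dimension $k$ with ratio $O(k)$ in any Euclidean space [2]. Even within one flat chart of the Grassmannian, these results give ratios that grow with $n$ for $p\ge2$, because $d=p(n-p)$ and $k=(p-1)(n-p)$. We know of no earlier ratio independent of both $n$ and the horizon for any $p\ge2$.

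Several ingredients are borrowed. Subsection 3.2 combines a Kalman-type update with forgetting, as in [15], and the spectral shrinkage of Frequent Directions [14]. The scalar problems are solved by Sellke's functional Steiner point [20]. The choice of charts imitates marking algorithms for paging [12]. Lemma 3 uses John's ellipsoid [4] and Whitney-type partitions, and is related in spirit to Lipschitz selection of affine sets [21].

**Notation and preliminaries.** Throughout, $1\le p<n$, and $Gr(n,p)$ is the manifold of $p$-dimensional subspaces of $\mathbb R^n$. Its Riemannian distance $\operatorname{dist}$ is the Euclidean norm of the vector of principal angles. The orthogonal projector onto $\mathcal U$ is $\Pi_{\mathcal U}$, and $P_{\mathcal U}=I-\Pi_{\mathcal U}$. The angle between a vector and a subspace is $\angle(x,\mathcal U)$, with $\angle(0,\mathcal U)=0$.

We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|_2$, $\|\cdot\|_F$, $\|\cdot\|_*$ for the spectral, Frobenius, and nuclear norms. For symmetric $F$, the matrix $F_+$ is obtained by setting negative eigenvalues to zero. The symbol $\lesssim$ hides absolute constants only.

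**Organization.** Section 2 defines the problem and gives lower bounds. Section 3 proves the main theorem. Section 4 treats adaptive model reduction, and Section 5 concludes.

## 2. Problem statement

### 2.1. Subspace chasing

An initial subspace $\mathcal U_0\in Gr(n,p)$ is given, and unit vectors $x_1,\dots,x_T$ arrive one at a time. A path $\mathcal V_0,\dots,\mathcal V_T$ in $Gr(n,p)$ is *feasible* if $\mathcal V_0=\mathcal U_0$ and $x_t\in\mathcal V_t$ for all $t\ge1$. Its length is

$$\operatorname{len}(\mathcal V)=\sum_{t=1}^T\operatorname{dist}(\mathcal V_{t-1},\mathcal V_t).$$

Let $\mathrm{OPT}$ be the least length of a feasible path. An *online rule* produces a feasible path in which $\mathcal U_t$ depends only on $\mathcal U_0,x_1,\dots,x_t$. It is *$\rho$-competitive* if $\operatorname{len}(\mathcal U)\le\rho\,\mathrm{OPT}$ for every input.

Every feasible path satisfies

$$\angle(x_t,\mathcal U_{t-1})\le\operatorname{dist}(\mathcal U_{t-1},\mathcal U_t).\tag{1}$$

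The residual-annihilating update [24, Corollary 6] is

$$\mathcal U_t=(\mathcal U_{t-1}\cap x_t^\perp)\oplus\operatorname{span}(x_t),\tag{2}$$

and it attains equality in (1). If $x_t\perp\mathcal U_{t-1}$, equality is attained by exchanging any one direction for $x_t$.

### 2.2. Lower bounds

The update (2) is optimal for one step. Over many steps it can be poor, even if the data lie in a fixed subspace arbitrarily close to $\mathcal U_0$.

**Proposition 1.** *For $2\le p<n$ and every $T$, there is an input with $\mathrm{OPT}>0$ on which (2) has length at least $\frac14\sqrt T\,\mathrm{OPT}$.*

*Proof.* It suffices to take $p=2$ and $n=3$, since further directions can be kept fixed and orthogonal to the data. Let $0<c\le1$, $\varphi=T^{-1/2}$, and

$$x_t=(\cos t\varphi,\sin t\varphi,0)^T,\qquad y_t=(-\sin t\varphi,\cos t\varphi,0)^T.$$

Let $\mathcal U_0$ have normal vector $e_3+cy_0$. The plane $e_3^\perp$ contains all the data, so $0<\mathrm{OPT}\le c$.

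The update (2) projects the normal vector onto $x_t^\perp$. Hence $\mathcal U_t$ has normal $e_3+c(\cos\varphi)^ty_t$. Since $(\cos\varphi)^T\ge1/2$, each step has length at least $c\sin\varphi/(2\sqrt2)\ge c\varphi/4$. ∎

The next bounds adapt the classical adversaries for paging and for convex body chasing [12, 13]. The second explains why the main theorem concerns complete snapshots.

**Proposition 2.**

1. *No deterministic online rule is $\rho$-competitive with $\rho<p$.*
2. *Suppose that each request only prescribes some entries of a vector in $\mathcal U_t$. Then every deterministic rule has ratio at least $\frac12\sqrt{n-1}$, already for $p=1$.*

*Proof.* For 1, fix a $(p+1)$-dimensional space $\mathcal E\supset\mathcal U_0$ and always choose $x_t\in\mathcal E\cap\mathcal U_{t-1}^\perp$. Each step costs at least $\pi/2$. Any $p$ consecutive vectors lie in a hyperplane of $\mathcal E$, and two such hyperplanes have distance at most $\pi/2$. Thus an offline path pays at most $\pi/2$ per $p$ steps.

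For 2, let $\mathcal U_0=\operatorname{span}(e_1)$ and $\eta=1/(n-1)$. For $j=2,\dots,n$, prescribe the entries $1$ and $j$ to be $(1,\pm\eta)$. Choose the sign opposite to that of $u_1u_j$, where the unit vector $u$ spans the current line. The step then costs at least $\eta|u_1|/\sqrt2$. If $|u_1|\ge1/\sqrt2$ throughout, the total is at least $1/2$. Otherwise it is at least $\pi/4$. A single line at distance at most $\eta\sqrt{n-1}$ from $\mathcal U_0$ satisfies all requests. ∎

### 2.3. Distances on the Grassmann manifold

The definition by principal angles gives

$$\begin{aligned}
\|P_{\mathcal U}-P_{\mathcal V}\|_2&\le\operatorname{dist}(\mathcal U,\mathcal V),\qquad
\|P_{\mathcal U}-P_{\mathcal V}\|_F\le\sqrt2\operatorname{dist}(\mathcal U,\mathcal V),\\
\operatorname{dist}(\mathcal U,\mathcal V)&\le\tfrac\pi2\|\Pi_{\mathcal U}P_{\mathcal V}\|_F\le2\sqrt p .
\end{aligned}\tag{3}$$

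We need two further standard facts; see [11] for background.

*Graphs.* For linear maps $A,A':\mathcal R\to\mathcal R^\perp$, the distance between their graphs is at most $\|A-A'\|_F$. Indeed, the curve spanned by $Y(s)=\binom{I}{A+s(A'-A)}$ has speed at most $\|\dot Y(Y^TY)^{-1/2}\|_F$, and $Y^TY\succeq I$.

*Completion.* If $\mathcal G,\mathcal G'\in Gr(n,k)$ and $\mathcal G\subset\mathcal W\in Gr(n,p)$, there is $\mathcal W'\supset\mathcal G'$ with $\operatorname{dist}(\mathcal W,\mathcal W')\le\operatorname{dist}(\mathcal G,\mathcal G')$. To see this, rotate in the principal planes to write $\mathcal G'=e^\Xi\mathcal G$, with $\Xi$ skew and $\|\Xi\|_F=\sqrt2\operatorname{dist}(\mathcal G,\mathcal G')$. The curve $e^{s\Xi}\mathcal W$ has speed at most $\|\Xi\|_F/\sqrt2$.

## 3. Solving the subspace chasing problem

Subsection 3.1 proves the lemma that removes the dependence on $n$. Subsection 3.2 reduces the problem to finding a clock. Subsection 3.3 constructs the clock, and Subsection 3.4 shows that it is valid.

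### 3.1. Moving a path of linear maps into a subspace

A subspace $H$ of a normed space need not admit a projection of small norm. For Euclidean $H\subset L^1$, which is our case, projections have norm at least of order $\sqrt{\dim H}$. Along a path there is a substitute. Below, $\mathbb R^k$ is Euclidean and $\mathcal L(\mathbb R^k,X)$ carries the operator norm.

**Lemma 3.** *Let $X$ be a finite-dimensional normed space, $H\subset X$ a subspace, and $a:[0,\ell]\to\mathcal L(\mathbb R^k,X)$ a $1$-Lipschitz path. There is a $C_0k^3$-Lipschitz path $A:[0,\ell]\to\mathcal L(\mathbb R^k,H)$ such that*

$$A(\tau)\xi=a(\tau)\xi\qquad\text{whenever }a(\tau)\xi\in H.$$

*The constant $C_0$ is absolute.*

*Proof.* Extend $a$ as a constant beyond $\ell$. Let $\bar a(\tau):\mathbb R^k\to X/H$ be the induced map, and put $\nu_\tau(\xi)=\|\bar a(\tau)\xi\|$. We construct a $C_0k^3$-Lipschitz path with

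$$\|(a(\tau)-A(\tau))\xi\|\lesssim k^3\nu_\tau(\xi).\tag{4}$$

We may assume that $\nu_\tau(\xi)\ge\varepsilon|\xi|$ for some $\varepsilon>0$. For the general case, replace $X,H,a$ by $X\oplus_1\mathbb R^k$, $H\oplus0$, $(a,\varepsilon I)$, and let $\varepsilon\to0$ using the Arzelà–Ascoli theorem.

Define the scales and the auxiliary norms

$$\sigma_j(\tau)=\min_{\dim\mathcal E=k-j+1}\ \max_{\xi\in\mathcal E,\,|\xi|=1}\nu_\tau(\xi),\qquad
\nu_{j,\tau}(\xi)=\nu_\tau(\xi)+\sigma_j(\tau)|\xi| .$$

Each $\sigma_j$ is $1$-Lipschitz, and $\sigma_1\ge\dots\ge\sigma_k\ge\varepsilon$. We write $\nu,\nu_j,\sigma_j$ for the values at the current $\tau$. Then

$$\nu_{j+1}\le\nu_j,\qquad \nu_j/\sigma_j\le\nu_{j+1}/\sigma_{j+1},\qquad \nu_k\le2\nu,\qquad \nu_1(\xi)\le2\sigma_1|\xi|.\tag{5}$$

*Step 1: data at a fixed time $s$.* There is a linear map $W_s:X/H\to\mathbb R^k$ with $\|W_s\|\le\sqrt k$ and $|W_sy|\ge\|y\|$ on the range of $\bar a(s)$.

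To see this, identify that range with $\mathbb R^k$ so that its John ellipsoid is the Euclidean ball. Then $\|y\|\le|y|$. John's theorem [4] gives vectors $v_i$ of Euclidean and dual norm one, and weights $c_i>0$, with $\sum c_iv_iv_i^T=I$ and $\sum c_i=k$. Extend the $v_i$ to functionals $\psi_i$ of norm one on $X/H$, and set $W_sy=\sum c_i\psi_i(y)v_i$. This is the identity on the range of $\bar a(s)$, and $|W_sy|^2\le\sum c_i\psi_i(y)^2\le k\|y\|^2$.

After multiplying $W_s$ by an orthogonal matrix, $\Lambda_s=W_s\bar a(s)$ is symmetric positive definite. Let $\lambda_1\ge\dots\ge\lambda_k$ be its eigenvalues, with orthonormal eigenvectors $u_i$. By construction and the Courant–Fischer theorem,

$$\nu_s(\xi)\le|\Lambda_s\xi|\le\sqrt k\,\nu_s(\xi),\qquad \sigma_j(s)\le\lambda_j\le\sqrt k\,\sigma_j(s).\tag{6}$$

Let $A^s$ map each $u_i$ to a point of $H$ nearest to $a(s)u_i$. Then

$$\|(a(s)-A^s)\xi\|\le\sum_i\lambda_i|u_i^T\xi|\le k\,\nu_s(\xi).\tag{7}$$

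Let $Q_j^s$ be the orthogonal projector onto $\operatorname{span}(u_1,\dots,u_{j-1})$, and define

$$M_j^s(\tau)=Q_j^s\Lambda_s^{-1}W_s\,\bar a(\tau).$$

Thus $M_j^s(s)=Q_j^s$.

*Step 2: interpolation at each scale.* For each $j$, partition the time axis by $s_0=0$ and $s_{i+1}=s_i+\sigma_j(s_i)/4$. Finitely many cells cover $[0,\ell]$. On a cell $[s,s']$ of length $h$ we have $3h\le\sigma_j\le5h$. With $\phi=(\tau-s)/h$, put

$$A_j=(1-\phi)A^s+\phi A^{s'},\qquad M_j=(1-\phi)M_j^s(\tau)+\phi M_j^{s'}(\tau).$$

These are Lipschitz functions of $\tau$, and $M_1=0$. Set $M_{k+1}=I$. We claim the following, with derivatives taken almost everywhere:

$$\|(a-A_j)\xi\|+\sigma_j\|\dot A_j\xi\|\lesssim k\,\nu_j(\xi)\qquad(1\le j\le k),\tag{8}$$

$$\nu_{j-1}(M_j\xi)\lesssim\sqrt k\,\nu(\xi)\qquad(2\le j\le k+1),\tag{9}$$

$$\nu_j((I-M_j)\xi)\lesssim\sqrt k\,\sigma_j|\xi|\qquad(1\le j\le k),\tag{10}$$

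$$\nu_{j-1}(\dot M_j\xi)\lesssim k|\xi|\qquad(2\le j\le k).\tag{11}$$

Fix a cell of the $j$th partition and an endpoint $e\in\{s,s'\}$. By (7),

$$\|(a(\tau)-A^e)\xi\|\le k\nu(\xi)+(k+1)h|\xi|.$$

Since $\dot A_j=(A^{s'}-A^s)/h$, this proves (8). The cases $j=k+1$ of (9) and $j=1$ of (10) follow from (5).

Now let $2\le j\le k$. If $\eta=Q_j^e\Lambda_e^{-1}\zeta$, then (6) gives $\nu_e(\eta)\le|\zeta|$ and $\sigma_{j-1}(e)|\eta|\le|\zeta|$. As $h\le\sigma_{j-1}(e)/3$, it follows that $\nu_{j-1}(\eta)\le3|\zeta|$ throughout the cell. Together with $\|W_e\|\le\sqrt k$, this gives (9), and also

$$\nu_{j-1}(\dot M_j^e\xi)\le3\sqrt k|\xi|,\qquad \nu_{j-1}((M_j^e-Q_j^e)\xi)\le3\sqrt k\,h|\xi|.\tag{12}$$

From (6) we also get

$$\nu_j((I-Q_j^e)\xi)\lesssim\sqrt k\,h|\xi|.\tag{13}$$

Estimates (12) and (13) imply (10).

For a unit vector $\xi\in\ker Q_j^{s'}$, apply (6) and then (13) at $\tau=s$:

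$$\sigma_{j-1}(s)|Q_j^s\xi|\le|\Lambda_s\xi|\le\sqrt k\,\nu_s(\xi)\lesssim kh.$$

The two projectors have equal rank, so $\|Q_j^s-Q_j^{s'}\|_2=\|Q_j^s(I-Q_j^{s'})\|_2\lesssim kh/\sigma_{j-1}$. Combined with (13), this gives

$$\nu_{j-1}((Q_j^s-Q_j^{s'})\xi)\lesssim kh|\xi|.$$

Now (11) follows from (12) and the formula $\dot M_j=(M_j^{s'}-M_j^s)/h+(1-\phi)\dot M_j^s+\phi\dot M_j^{s'}$.

*Step 3: summation over the scales.* Put $D_j=M_{j+1}-M_j$, so that $\sum_{j=1}^kD_j=I$. By (5), (9), and (10),

$$\nu_j(D_j\xi)\lesssim\sqrt k\,\min\{\nu(\xi),\sigma_j|\xi|\}.\tag{14}$$

Define $A=\sum_jA_jD_j$, which takes values in $H$. Since $a-A=\sum_j(a-A_j)D_j$, estimates (8) and (14) give (4). Summation by parts gives

$$\dot A=\sum_{j=1}^k\dot A_jD_j+\sum_{j=2}^k(A_{j-1}-A_j)\dot M_j .$$

Each term of the first sum has norm $\lesssim k^{3/2}$ by (8) and (14). Moreover, (8) implies $\|(A_{j-1}-A_j)\eta\|\lesssim k\nu_{j-1}(\eta)$. By (11), each term of the second sum has norm $\lesssim k^2$. Hence $\|\dot A\|\lesssim k^3$. ∎

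### 3.2. A subspace update driven by a clock

Suppose that a number $w_t>0$ arrives together with $x_t$. The update below maintains a symmetric matrix $0\preceq F_t\preceq I$ of rank at most $p$, whose eigenvalues measure the confidence in each direction. It also maintains a reference subspace $\mathcal K\in Gr(n,p)$.

**Algorithm 1.** Start with $F_0=\Pi_{\mathcal U_0}$ and $\mathcal K=\mathcal U_0$. At time $t$:

1. *Forget.* Set $F'=(F_{t-1}-w_tI)_+$ and $S=I-F'$.
2. *Fit.* Set $F''=F'+Sx_tx_t^TS/(x_t^TSx_t)$.
3. *Truncate.* Let $f_t$ be the $(p+1)$st largest eigenvalue of $F''$. Set $F_t=(F''-f_tI)_+/(1-f_t)$.
4. *Exchange.* While some unit vector $z\perp\mathcal K$ has $|F_tz|>1/2$, choose a unit vector $y\in\mathcal K\oplus\operatorname{span}(z)$ with $F_ty=0$, and replace $\mathcal K$ by $(\mathcal K\oplus\operatorname{span}(z))\cap y^\perp$.
5. *Output* $\mathcal U_t=\big((I-F_t)\mathcal K^\perp\big)^\perp$.

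The matrix $S$ is positive definite. Therefore $I-F''$ is positive semidefinite with kernel $\operatorname{span}(x_t)$, and $f_t<1$. It follows that $0\preceq F_t\preceq I$, $\operatorname{rank}F_t\le p$, and $\ker(I-F_t)=\operatorname{span}(x_t)$. The rank bound guarantees that $y$ exists. The proof below shows that step 4 terminates. After it,

$$|(I-F_t)z|\ge|z|/2\qquad(z\perp\mathcal K).\tag{15}$$

Thus $\mathcal U_t$ has dimension $p$ and contains $x_t$. The formula in step 5 also holds at $t=0$.

**Proposition 4.** *If some feasible path satisfies $\operatorname{dist}(\mathcal V_{t-1},\mathcal V_t)\le w_t$ for all $t$, then Algorithm 1 has $\operatorname{len}(\mathcal U)\le30\pi p\sum_tw_t$.*

*Proof.* We first bound the truncation levels. If $F$ has orthonormal eigenvectors $u_i$ with eigenvalues $\mu_i\in[0,1]$, define

$$\Phi(F,\mathcal V)=\sum_{\mu_i<1}\frac{\mu_i}{1-\mu_i}|P_{\mathcal V}u_i|^2 .$$

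For an eigenpair $(\mu,u)$ of $F_{t-1}$, let $b=|P_{\mathcal V_{t-1}}u|$ and $c=|(P_{\mathcal V_t}-P_{\mathcal V_{t-1}})u|$. By Cauchy–Schwarz, its contribution to $\Phi(F',\mathcal V_t)$ is at most

$$(\mu-w_t)_+\frac{(b+c)^2}{1-\mu+w_t}\le\frac{\mu b^2}{1-\mu}+\frac{c^2}{w_t}.$$

If $\mu=1$, then $u\in\mathcal V_{t-1}$, so $b=0$ and the first term is omitted. Summing and using (3),

$$\Phi(F',\mathcal V_t)\le\Phi(F_{t-1},\mathcal V_{t-1})+2w_t .$$

For $z\perp x_t$ we have $(I-F'')S^{-1}z=z$, and hence $z^T(I-F'')^\dagger z=z^TS^{-1}z$. Subtract $|z|^2$ and sum over an orthonormal basis of $\mathcal V_t^\perp\subset x_t^\perp$. This gives $\Phi(F'',\mathcal V_t)=\Phi(F',\mathcal V_t)$.

If $f_t>0$, the range $\mathcal Y$ of $F''$ has dimension $p+1$. Truncation replaces each weight $\mu/(1-\mu)$ with $0<\mu<1$ by $(\mu-f_t)/(1-\mu)$, which is smaller by at least $f_t$. Since $P_{\mathcal V_t}x_t=0$, the potential falls by at least $f_t\operatorname{tr}(P_{\mathcal V_t}\Pi_{\mathcal Y})\ge f_t$. The potential starts at zero and is nonnegative, so

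$$\sum_tf_t\le2\sum_tw_t .$$

Steps 1 and 3 subtract positive semidefinite matrices of trace at most $pw_t$ and $pf_t$. Step 2 adds a positive semidefinite matrix. Because $\operatorname{tr}F_T\le\operatorname{tr}F_0$, the total trace added is at most the total subtracted. With $\Delta_t=\|F_t-F_{t-1}\|_*$, we obtain

$$\sum_t\Delta_t\le6p\sum_tw_t.\tag{16}$$

Let $q_t$ be the number of exchanges at time $t$. The nonnegative quantity $\operatorname{tr}(P_{\mathcal K}F^2)$ starts at zero and rises by at most $2\Delta_t$ when $F$ is updated. An exchange replaces $P_{\mathcal K}$ by $P_{\mathcal K}-zz^T+yy^T$, which lowers it by more than $1/4$. Hence $\sum q_t\le8\sum\Delta_t$.

Finally, let $Y$ be an orthonormal basis matrix for the intersection of the old and new spaces $\mathcal K^\perp$ at time $t$. The range of $(I-F_t)Y$ has codimension at most $q_t$ in $\mathcal U_t^\perp$, and

$$\Pi_{\mathcal U_{t-1}}(I-F_t)Y=\Pi_{\mathcal U_{t-1}}(F_{t-1}-F_t)Y.$$

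By (15), $\|\Pi_{\mathcal U_{t-1}}P_{\mathcal U_t}\|_F^2\le q_t+4\Delta_t^2$. Thus $\operatorname{dist}(\mathcal U_{t-1},\mathcal U_t)\le\frac\pi2(q_t+2\Delta_t)$. Summation and (16) finish the proof. ∎

### 3.3. Constructing a clock

Initial snapshots that lie in $\mathcal U_0$ require no movement and can be discarded without changing $\mathrm{OPT}$. We therefore assume that $\eta_0=\angle(x_1,\mathcal U_0)>0$. Note that $\eta_0\le\mathrm{OPT}$.

Let $\omega$ be uniform on a finite family $\Omega$ of vectors in $\{\pm1\}^n$ whose coordinates are unbiased and four-wise independent. The whole cube will do, and families of size $O(n^2)$ exist [1]. The second and fourth moments give, for every matrix $M$ and vector $y$,

$$\mathbb E|M\omega|\le\|M\|_F,\qquad \mathbb E|\omega^Ty|\ge|y|/\sqrt3.\tag{17}$$

**Scalar problems.** Time will be divided into *stages*. A stage has a starting time $\alpha$ and a *chart*, which is a subspace $\mathcal R$ of dimension $k\le p$. For $\theta\in\mathcal R$ with $|\theta|<1$, define

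$$v_t(\omega,\theta)=\min\Big\{\sum_{s=\alpha}^t|g_s-g_{s-1}|-\theta^Tg_t\ :\ g_{\alpha-1}=0,\ \ g_s\in\mathcal R,\ \ g_s^Tx_s=\omega^TP_{\mathcal R}x_s\ \ (\alpha\le s\le t)\Big\}.\tag{18}$$

The problem is feasible if all $\Pi_{\mathcal R}x_s\neq0$. Deleting the last step of a path does not increase the objective, so $v_t\ge v_{t-1}\ge\dots\ge v_{\alpha-1}=0$. Duality for minimum-norm problems gives

$$v_t(\omega,0)=\max\Big\{\omega^TP_{\mathcal R}z_\alpha\ :\ z_s=\sum_{j=s}^tc_jx_j,\ \ c_j\in\mathbb R,\ \ |\Pi_{\mathcal R}z_s|\le1\ \ (\alpha\le s\le t)\Big\}.\tag{19}$$

**Charts.** The chart is the span of a list of unit vectors, called *marks*. The *initial stage* starts at time $1$, and its marks are an orthonormal basis of $\mathcal U_0$. Put $\Gamma=3\sqrt p$. The snapshot $x_t$ is tested as follows.

1. If $|\Pi_{\mathcal R}x_t|<1/\Gamma$, mark $x_t$.
2. Otherwise, choose a maximizer in (19) for each $\omega$. If one of them has $\max_s|z_s|>\Gamma$, mark its longest vector $z_s$, normalized to length one.
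3. If nothing was marked, accept $t$ into the current stage.

A new mark ends the stage. If the list now has $p+1$ marks, it is emptied, and we say that an *epoch* is completed. In either case a new stage starts with $\alpha=t$, and $x_t$ is tested again. This terminates: once the list has been emptied, $x_t$ is marked and then accepted. Stages that accept no time are ignored.

**The clock.** For an accepted time $t$, let

$$B_t=\mathbb E_\omega v_t(\omega,0),\qquad m_t=\mathbb E_{\omega,\theta}\big[v_t(\omega,\theta)-v_{t-1}(\omega,\theta)\big]\ge0,$$

where $\theta$ is uniform on the sphere of radius $1/2$ in $\mathcal R$, and both functions belong to the stage of $t$. Let $\chi_t=1$ if $t$ is the first time of a stage other than the initial one, and $\chi_t=0$ otherwise. Define

$$w_t=4C_0p^{9/2}m_t+2\sqrt p\,\chi_t+2^{-t}\eta_0.\tag{20}$$

This number is a deterministic function of $\mathcal U_0,x_1,\dots,x_t$.

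**Lemma 5.** *The clock (20) satisfies $\sum_tw_t\lesssim p^7\,\mathrm{OPT}$.*

*Proof.* Fix an optimal path $\mathcal V$. Write $P_t=P_{\mathcal V_t}$ and $\delta_t=\operatorname{dist}(\mathcal V_{t-1},\mathcal V_t)$. For vectors $z_s$ as in (19), summation by parts and $P_jx_j=0$ give

$$P_sz_s=-\sum_{j=s+1}^t(P_j-P_{j-1})z_j.\tag{21}$$

*The number of stages.* Consider an epoch that begins at time $t_0$ and is completed at time $t_1$, with $t_0=0$ for the first epoch. Put $L=\sum_{t_0<j\le t_1}\delta_j$. Each of its marks $z$ satisfies $|P_{t_0}z|\le L$. For a marked snapshot or an initial mark, this follows from (3). For the other marks, it follows from (3) and (21), because the longest $z_s$ was chosen.

Let $Z$ be the matrix of the $p+1$ marks and $Q$ its Gram–Schmidt orthonormalization. Each mark has a component of norm less than $1/\Gamma$ in the span of its predecessors. Hence

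$$\|Z-Q\|_F^2\le2p/\Gamma^2=2/9,$$

and the smallest singular value of $Z$ exceeds $1/2$. The range of $Z$ contains a unit vector $u\perp\mathcal V_{t_0}$. Therefore $1/2\le|Z^Tu|\le\sqrt{p+1}\,L$, and so $L\ge1/(3\sqrt p)$.

The intervals $(t_0,t_1]$ are disjoint, so at most $3\sqrt p\,\mathrm{OPT}$ epochs are completed. The first epoch contains only the initial stage, and each later epoch contains at most $p$ stages. Thus

$$\sum_t\chi_t\le3p^{3/2}\,\mathrm{OPT}.\tag{22}$$

*The cost of a stage.* Let a stage accept the times $\alpha,\dots,\beta$. Since $v_\beta$ is concave in $\theta$, Jensen's inequality gives $\sum_{t=\alpha}^\beta m_t\le B_\beta$. At time $\beta$, the chosen maximizers in (19) satisfy $|z_s|\le\Gamma$. By (21), their objective is

$$\omega^T(P_{\mathcal R}-P_{\alpha-1})z_\alpha-\sum_{s=\alpha}^\beta\omega^T(P_s-P_{s-1})z_s .$$

Using (17) and (3), we get

$$B_\beta\le\Gamma\Big(\|P_{\mathcal R}-P_{\alpha-1}\|_F+\sqrt2\sum_{s=\alpha}^\beta\delta_s\Big).$$

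The first norm is zero in the initial stage and at most $\sqrt{2p}$ otherwise. By (22),

$$\sum_tm_t\le\sum_{\text{stages}}B_\beta\le17p^{5/2}\,\mathrm{OPT}.\tag{23}$$

Substituting (22) and (23) in (20) proves the lemma. ∎

### 3.4. The competitive ratio

We can now prove the main result.

**Theorem 6.** *There is an absolute constant $C$ with the following property. For all $1\le p<n$, all $\mathcal U_0\in Gr(n,p)$, and every finite sequence of completely observed unit vectors $x_t$, Algorithm 1 with the clock (20) produces subspaces $\mathcal U_t\in Gr(n,p)$ such that $x_t\in\mathcal U_t$ and*

$$\sum_t\operatorname{dist}(\mathcal U_{t-1},\mathcal U_t)\le Cp^8\,\mathrm{OPT}.$$

*Proof.* By Proposition 4 and Lemma 5, it suffices to find a feasible path whose $t$th step has length at most $w_t$. This path is used only in the analysis and may depend on the future.

Fix a stage $[\alpha,\beta]$ with chart $\mathcal R$ of dimension $k$. Following Sellke [20], let $g_t(\omega)$ be the average of $-\nabla_\theta v_t(\omega,\theta)$ over the ball $|\theta|\le1/2$ in $\mathcal R$. The function $v_t$ is concave and Lipschitz on this ball. Wherever it is differentiable, its negative gradient is the endpoint of a minimizer in (18). Hence

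$$g_{\alpha-1}(\omega)=0,\qquad g_t(\omega)^Tx_t=\omega^TP_{\mathcal R}x_t.\tag{24}$$

By the divergence theorem, $g_t(\omega)=-4k\,\mathbb E_\theta[v_t(\omega,\theta)\theta]$, with $\theta$ uniform on the sphere of radius $1/2$. Since $v_t\ge v_{t-1}$,

$$\mathbb E_\omega|g_t(\omega)-g_{t-1}(\omega)|\le2k\,m_t.\tag{25}$$

Let $X=L^1(\Omega)$, and let $H$ consist of the functions $\omega\mapsto\omega^Ty$ with $y\in\mathcal R^\perp$. Define $a_t:\mathcal R\to X$ by $(a_t\xi)(\omega)=g_t(\omega)^T\xi$. Place $a_t$ at time $\tau_t=2k\sum_{s=\alpha}^tm_s$ and interpolate linearly. By (25), this is a well-defined $1$-Lipschitz path. By (24), $a_{\alpha-1}=0$, and $a_t\Pi_{\mathcal R}x_t$ is the element of $H$ that corresponds to $y=P_{\mathcal R}x_t$.

Apply Lemma 3 and identify $H$ with $\mathcal R^\perp$ by means of (17). We obtain linear maps $A_t:\mathcal R\to\mathcal R^\perp$ with $A_{\alpha-1}=0$,

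$$A_t\Pi_{\mathcal R}x_t=P_{\mathcal R}x_t,\qquad
\|A_t-A_{t-1}\|_F\le\sqrt{3k}\cdot C_0k^3\cdot2k\,m_t\le4C_0p^{9/2}m_t .$$

The graph of $A_t$ contains $x_t$. By the two facts in Subsection 2.3, these graphs extend to a path in $Gr(n,p)$ with steps at most $4C_0p^{9/2}m_t$, starting from any $p$-dimensional space that contains $\mathcal R$.

In the initial stage, this starting space is $\mathcal U_0$. In every other stage, reaching it adds at most $2\sqrt p$ to the first step. The concatenated path is feasible and has steps at most $w_t$. ∎

The comparison path need not fit the data exactly. Write $\rho_p=Cp^8$.

**Corollary 7.** *For every path $\mathcal V_0,\dots,\mathcal V_T$ in $Gr(n,p)$, the rule of Theorem 6 satisfies*

$$\sum_t\angle(x_t,\mathcal U_{t-1})\le\operatorname{len}(\mathcal U)\le\rho_p\Big(\operatorname{dist}(\mathcal U_0,\mathcal V_0)+\operatorname{len}(\mathcal V)+2\sum_t\angle(x_t,\mathcal V_t)\Big).$$

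*Proof.* Move each $\mathcal V_t$, $t\ge1$, to a nearest subspace containing $x_t$, as in (2). The triangle inequality then bounds $\mathrm{OPT}$ by the expression in parentheses. Now use (1) and Theorem 6. ∎

*Remark 8.* The spherical averages in the clock can be replaced by sampling. For $|\theta|=1/2$, we have $0\le\mathbb E_\omega(v_t-v_{t-1})\le\frac32B_t$. By Hoeffding's inequality, $O(t^4\log(2t/\gamma))$ samples of $\theta$ at time $t$ estimate every $m_t$ to within $B_t/t^2$, with probability at least $1-\gamma$. Use the estimate plus $B_t/t^2$ in (20). On this event the clock can only increase, and by (23) its sum remains $O(p^7\,\mathrm{OPT})$. So, in exact arithmetic, the ratio $O(p^8)$ is attained with probability $1-\gamma$ by solving a number of second-order cone programs that is polynomial in $n$, $t$, and $\log(1/\gamma)$ at step $t$.

## 4. Application to adaptive model reduction

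In a nonlinear reduced model, the snapshots are values of a nonlinear term, and one wants to evaluate few of their entries. They also depend on the model's own earlier errors, which makes excitation or independence hard to verify. Theorem 6 needs neither.

### 4.1. Adaptive DEIM from sparse samples

Let $U$ be an orthonormal basis matrix of $\mathcal U\in Gr(n,p)$, and let $J$ be a set of $p$ row indices. The DEIM interpolant [7] of a vector $b$ is $\hat b=UU_J^{-1}b_J$. If $J$ is drawn with probability $\det(U_J)^2$, then [8, 9]

$$\mathbb E|b-\hat b|^2\le(p+1)|P_{\mathcal U}b|^2.\tag{26}$$

This is the volume sampling argument of [10]. For $j\notin J$, the quantity $\det(U_J)^2(b_j-\hat b_j)^2$ is the squared minor of $(U,b)$ on the rows $J\cup\{j\}$, and the Cauchy–Binet formula gives (26).

We assume that entries of a snapshot can still be evaluated during the next $2N$ steps. In a reduced model, this only requires storing the corresponding reduced state.

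**Algorithm 2.** Divide time into blocks of $N$ steps. Run two copies of the rule of Theorem 6, one for the odd blocks and one for the even blocks, both starting at $\mathcal U_0$.

1. During a block, interpolate each snapshot $b_t$ in the current subspace of that block's copy, with freshly drawn $J$.
2. After the block has ended, choose one of its snapshots uniformly at random.
3. Evaluate this snapshot during the next block, at most $\lceil n/N\rceil$ entries per step. If it is nonzero, normalize it and pass it to the copy of its own block.

The scheme reads at most $p+\lceil n/N\rceil$ entries per step.

**Theorem 9.** *Let $\mathcal V_0=\mathcal U_0,\mathcal V_1,\dots,\mathcal V_T$ be a fixed path of length $L$, and let $\varepsilon_t\ge0$ be fixed numbers. Suppose that $|b_t|\le1$ and $\angle(b_t,\mathcal V_t)\le\varepsilon_t$, where $b_t$ may depend on everything the scheme has done before step $t$. Then Algorithm 2, which knows neither $\mathcal V$, $L$, nor the $\varepsilon_t$, satisfies*

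$$\mathbb E\sum_{t=1}^T|b_t-\hat b_t|\le2\sqrt{p+1}\,\rho_p\Big(NL+\sum_{t=1}^T\varepsilon_t\Big).$$

*Proof.* Pad the last block with zero vectors. Let $\mathcal U^{(i)}$ be the subspace used in block $i$, and let $s_i$ be the time chosen from that block. By (26), the left side is at most

$$\sqrt{p+1}\;\mathbb E\sum_i\sum_{t\in\text{block }i}\angle(b_t,\mathcal U^{(i)})=\sqrt{p+1}\,N\,\mathbb E\sum_i\angle(b_{s_i},\mathcal U^{(i)}).$$

The equality holds because $s_i$ is drawn after the block is complete.

The snapshot from block $i-2$ is processed before block $i$ begins. Thus $\mathcal U^{(i)}$ is the subspace held by its copy immediately before it receives $b_{s_i}$. Corollary 7 applies to each copy on every realization and gives

$$\sum_i\angle(b_{s_i},\mathcal U^{(i)})\le\rho_p\Big(2L+2\sum_i\varepsilon_{s_i}\Big).$$

Finally, $N\,\mathbb E\sum_i\varepsilon_{s_i}=\sum_t\varepsilon_t$. ∎

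*Remark 10.* With $m$ entries per step, $2p\le m\le n/4$, the first term is of order $(n/m)L$, up to a factor depending on $p$. This order is necessary. Let $\mathcal U_0=\operatorname{span}(e_1,\dots,e_p)$ and $L\le1$. Take the constant snapshot $b=e_1\cos L+\zeta\sin L/\sqrt{n-p}$, where $\zeta$ has random signs in its last $n-p$ entries and zeros elsewhere. During the first $\lfloor(n-p)/(2m)\rfloor$ steps, at least half of the signs are unread. By symmetry, every method has expected error at least $\sin L/\sqrt2$ in each of these steps.

### 4.2. An a priori bound for the adaptive reduced model

Consider a reduced model and its adaptive DEIM approximation,

$$y_t=G_t(y_{t-1})+\Delta t\,D\,\mathsf f_t(y_{t-1}),\qquad \hat y_t=G_t(\hat y_{t-1})+\Delta t\,D\,\hat b_t,\qquad \hat y_0=y_0 .$$

Here $\mathsf f_t$ is the $\mathbb R^n$-valued nonlinear term, $\|D\|_2\le1$, and $\hat b_t$ is the output of Algorithm 2 for $b_t=\mathsf f_t(\hat y_{t-1})$. Put $t_{\rm end}=T\Delta t$.

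**Corollary 11.** *Suppose that each map $G_t+\Delta t\,D\mathsf f_t$ is $(1+\kappa\Delta t)$-Lipschitz, with $\kappa\ge0$. Let $\mathcal V$ be a fixed path of length $L$ starting at $\mathcal U_0$. Suppose that $|\mathsf f_t(y)|\le1$ and $\angle(\mathsf f_t(y),\mathcal V_t)\le\varepsilon$ for every possible value $y$ of $\hat y_{t-1}$. Then*

$$\mathbb E\max_{t\le T}|y_t-\hat y_t|\le2\sqrt{p+1}\,\rho_p\,e^{\kappa t_{\rm end}}\big(N\,\Delta t\,L+\varepsilon\,t_{\rm end}\big).$$

*Proof.* We have $|y_t-\hat y_t|\le(1+\kappa\Delta t)|y_{t-1}-\hat y_{t-1}|+\Delta t|b_t-\hat b_t|$. Iterate this inequality and apply Theorem 9. ∎

Under these hypotheses, if $\varepsilon=0$ and the $\mathcal V_t$ are taken from a rectifiable curve, the interpolation error in the state is $O(\Delta t)$ for fixed $p$ and $N$. This holds even if the subspaces $\mathcal V_t$ together span all of $\mathbb R^n$.

## 5. Summary and conclusion

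For complete snapshots, a subspace that fits every snapshot exactly can be maintained online at a total movement within a factor $O(p^8)$ of the best movement in hindsight. The factor does not depend on the ambient dimension, the horizon, or the conditioning of the data. With delayed access to entries, the length of the best moving subspace also controls the error of a sparsely sampled adaptive reduced model.

Two questions remain. The optimal deterministic ratio lies between $p$ and $Cp^8$, and its exponent is open. Also, our clock requires optimization over past snapshots, so Section 4 saves evaluations of the nonlinear term but not arithmetic. Algorithm 1 itself needs only $O(np)$ storage. A clock with comparable storage and a total of $\operatorname{poly}(p)\,\mathrm{OPT}$ would give a streaming method with a guarantee of the same kind.

## References

[1] N. Alon, L. Babai, and A. Itai, *A fast and simple randomized parallel algorithm for the maximal independent set problem*, J. Algorithms, 7 (1986), pp. 567–583.

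[2] C. J. Argue, A. Gupta, and G. Guruganesh, *Dimension-free bounds for chasing convex functions*, arXiv:2005.14058, 2020.

[3] C. J. Argue, A. Gupta, G. Guruganesh, and Z. Tang, *Chasing convex bodies with linear competitive ratio*, arXiv:1905.11877, 2019.

[4] K. Ball, *An elementary introduction to modern convex geometry*, in Flavors of Geometry, Cambridge University Press, 1997, pp. 1–58.

[5] L. Balzano, R. Nowak, and B. Recht, *Online identification and tracking of subspaces from highly incomplete information*, in Proc. 48th Allerton Conference, 2010, pp. 704–711.

[6] L. Balzano and S. J. Wright, *Local convergence of an algorithm for subspace identification from partial data*, Found. Comput. Math., 15 (2015), pp. 1279–1314.

[7] S. Chaturantabut and D. Sorensen, *Nonlinear model reduction via discrete empirical interpolation*, SIAM J. Sci. Comput., 32 (2010), pp. 2737–2764.

[8] A. Cortinovis and D. Kressner, *Adaptive randomized pivoting for column subset selection, DEIM, and low-rank approximation*, arXiv preprint, 2024.

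[9] M. Dereziński and M. K. Warmuth, *Reverse iterative volume sampling for linear regression*, J. Mach. Learn. Res., 19 (2018).

[10] A. Deshpande, L. Rademacher, S. Vempala, and G. Wang, *Matrix approximation and projective clustering via volume sampling*, Theory Comput., 2 (2006), pp. 225–247.

[11] A. Edelman, T. A. Arias, and S. T. Smith, *The geometry of algorithms with orthogonality constraints*, SIAM J. Matrix Anal. Appl., 20 (1998), pp. 303–353.

[12] A. Fiat, R. M. Karp, M. Luby, L. A. McGeoch, D. D. Sleator, and N. E. Young, *Competitive paging algorithms*, J. Algorithms, 12 (1991), pp. 685–699.

[13] J. Friedman and N. Linial, *On convex body chasing*, Discrete Comput. Geom., 9 (1993), pp. 293–321.

[14] E. Liberty, *Simple and deterministic matrix sketching*, in Proc. KDD, 2013, pp. 581–588.

[15] E. Moroshko, N. Vaits, and K. Crammer, *Second-order non-stationary online learning for regression*, J. Mach. Learn. Res., 16 (2015), pp. 1481–1517.

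[16] P. Narayanamurthy and N. Vaswani, *Nearly optimal robust subspace tracking*, arXiv:1712.06061, 2017.

[17] B. Peherstorfer, *Model reduction for transport-dominated problems via online adaptive bases and adaptive sampling*, SIAM J. Sci. Comput., 42 (2020), pp. A2803–A2836.

[18] B. Peherstorfer and K. Willcox, *Online adaptive model reduction for nonlinear systems via low-rank updates*, SIAM J. Sci. Comput., 37 (2015), pp. A2123–A2150.

[19] A. Sasfi, A. Padoan, I. Markovsky, and F. Dörfler, *GREAT: Grassmannian REcursive Algorithm for Tracking & online system identification*, arXiv:2412.09052, 2024.

[20] M. Sellke, *Chasing convex bodies optimally*, arXiv:1905.11968, 2019.

[21] P. Shvartsman, *On Lipschitz selections of affine-set valued mappings*, Geom. Funct. Anal., 11 (2001), pp. 840–868.

[22] J. Yuan and A. Lamperski, *Online adaptive principal component analysis and its extensions*, in Proc. ICML, 2019.

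[23] D. Zhang and L. Balzano, *Convergence of a Grassmannian gradient descent algorithm for subspace estimation from undersampled data*, arXiv:1610.00199, 2016.

[24] R. Zimmermann, B. Peherstorfer, and K. Willcox, *Geometric subspace updates with applications to online adaptive nonlinear model reduction*, SIAM J. Matrix Anal. Appl., 39 (2018), pp. 234–261.
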